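# One Positive Pair or C−1: A Sharp Lower Bound for Noise-Tolerant Supervised Contrastive Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss is noise tolerant if the minimizers of its noisy risk also minimize its clean risk. Cui, Zhang, Liu and Wang showed that a contrastive loss with one positive pair can be tolerant when the classes are balanced and the rows of the noise matrix are equidistant. We determine the cost of going further. Fix any invertible noise matrix on $C\ge3$ classes whose rows are not equidistant. Outside an explicit family with $C=4$, every non-trivial tolerant contrastive loss must use at least $2C-2$ labeled examples and must distinguish $C-1$ classes within a single term. This holds even if the loss is designed for that matrix, has unlimited unlabeled negatives, and only has to preserve global minimizers over all encoders. A determinant loss on $C-1$ positive pairs attains both bounds. For normal noise matrices, we also find the best approximate guarantee below this threshold and show that a single pair already attains it.

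## I. Introduction

Supervised contrastive learning [2] trains an encoder by comparing examples with equal labels. When labels are corrupted, some of these comparisons are wrong. It is therefore useful to know which losses have minimizers that survive the corruption.

Cui, Zhang, Liu and Wang [1] gave a sufficient condition. For a loss with one positive pair, they write the noisy risk as a combination of the clean risk and an *additional risk*, in which the positive is independent of the anchor. If the additional risk is constant, the loss tolerates symmetric noise on balanced data.

Their appendix extends this to asymmetric noise under an extra hypothesis: the noise matrix $Q$ is doubly stochastic, and $QQ^\top$ has constant diagonal and constant off-diagonal entries. Geometrically, the rows of $Q$ form a regular simplex. The asymmetric CIFAR benchmarks used in [1] do not satisfy this hypothesis. One might hope to remove it with another similarity function, more positives, or a few more classes in each comparison.

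We show that none of these changes suffices. We measure a loss by its *size*, the number of labeled examples it reads, and its *width*, the number of classes that one term distinguishes from the rest. SupCon [2], RINCE [3] and SymNCE [1] have width one at every batch size. Our contributions are the following.

- **A sharp lower bound.** If $Q$ is invertible and its rows are not equidistant, tolerance requires size $2C-2$ and width $C-1$, outside an explicit family with four classes. An arbitrarily small perturbation of symmetric noise can thus raise the necessary size from $2$ to $2C-2$.
- **Matching losses.** One positive pair suffices for equidistant rows, without class balance. A loss on $C-1$ pairs suffices for every invertible matrix. The lower bound fails for each matrix in the four-class family, so its hypothesis on invertible matrices is exact.
- **The optimal approximation below the threshold.** For normal matrices covered by the lower bound, the best worst-case ratio is $(\sigma_{\min}/\sigma_{\max})^2$, where the singular values are those of $Q$ on sum-zero vectors. For 40% asymmetric noise on CIFAR-100, this ratio is about $0.13$ at every size from $2$ to $197$. It becomes $1$ at size $198$.

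Section II reviews earlier work. Section III proves the lower bound, and Section IV gives the matching losses. Section V treats approximate tolerance. Section VI applies the results to the benchmark noise matrices.

## II. Related Works

### A. Learning with Label Noise

Noise tolerance through preservation of risk minimizers was studied by Manwani and Sastry [4]. Ghosh, Kumar and Sastry [5] gave a sufficient symmetry condition for multiclass losses. Van Rooyen, Menon and Williamson [6] proved a converse for binary losses that preserve the entire ordering of stochastic scorers. Loss correction [7] uses a known noise matrix to replace the loss by a different one. Here, as in [1], the same loss is used on clean and noisy data.

Determinants give robustness to all invertible noise matrices. Xu, Cao, Kong and Wang [8] used this for classification. Kong [9] gave an unbiased estimator of the squared determinant from $2C$ samples. Chen, Feng, Kattuman and Yu [10] introduced a Gram determinant score, with a kernel variant, and characterized it by invariance of rankings across experiments. Our determinant loss adapts these constructions. The new part of this paper is the converse.

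The closest lower bound we know is due to Kong [11]. A nonzero polynomial dependence measure that vanishes at independence and satisfies the data processing inequality for every channel on $C$ symbols has degree at least $2C$. Aznag et al. [12] obtained related lower bounds and a uniqueness result for binary alphabets. These results constrain the *values* of a functional under *all* channels. Our hypothesis concerns only the *minimizers* of a relabeling-invariant loss under *one* channel, with no monotonicity or normalization. We also identify the channels for which the bound holds. Our count is $2C-2$ because unlabeled examples are free.

### B. Supervised Contrastive Learning

Chuang et al. [3] proposed RINCE for noisy views. Cui et al. [1] proved its label-noise tolerance at a particular weight and proposed SymNCE. Their theorems give sufficient conditions. They leave open whether another loss could handle the remaining noise matrices.

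Our proof uses three classical ideas. Li and Whitney [13] studied orthogonal groups containing the symmetric group by Lie theory, and we make a similar analysis for stochastic matrices. Optimality under measure-preserving rearrangements produces gradient fields, as in optimal transport [14]. Linear relations among ridge functions force them to be polynomials [15]. We prove the versions needed here.

## III. Lower Bound for Contrastive Losses

### A. Preliminaries

**Notations.** Let $C\ge3$ and $r=C-1$. Label distributions are row vectors, $e_i$ is the $i$-th unit row vector, and $\mathbf 1$ is the all-ones column. Put

$$V=\{u:u\mathbf 1=0\},\qquad \mathcal A=\{v:v\mathbf 1=1\},$$

and let $\Sigma\subset\mathcal A$ be the probability simplex. Write $U=\mathbf 1\mathbf 1^\top/C$ and $I_V=I-U$. Let $\mathcal M$ be the space of $C\times C$ matrices with zero row and column sums. We identify $\mathcal M$ with the linear operators on $V$. Its identity is $I_V$ and its determinant is denoted $\det_V$. An element of $\mathcal M$ is called singular if $\det_V$ vanishes at it.

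The input space $\mathcal X$ is an uncountable standard Borel space, such as a cube. An encoder is a measurable map $f:\mathcal X\to\mathcal Z$, where $\mathcal Z$ is the unit sphere in $\mathbb R^d$, $d\ge2$. The lower bounds hold for every compact metric space $\mathcal Z$.

**Contrastive losses.** A *contrastive loss of size $n$* is a real function $\mathcal L(\boldsymbol z,\boldsymbol y;P)$ of $\boldsymbol z\in\mathcal Z^n$, $\boldsymbol y\in[C]^n$ and a probability measure $P$ on $\mathcal Z$. We require two properties:

1. It is jointly continuous in $(\boldsymbol z,P)$, with the weak topology on measures.
2. It is unchanged when the classes are renamed. Equivalently, it sees only which labels are equal.

Its risk is

$$\mathcal R(f)=\mathbb E\,\mathcal L\big((f(x_a))_{a\le n},(y_a)_{a\le n};P_f\big),$$

where the $(x_a,y_a)$ are i.i.d. and $P_f$ is the law of $f(x)$. The last argument allows any number of unlabeled negatives.

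The loss has *width at most $w$* if $\mathcal L=\sum_{S\subset[C],\,|S|\le w}\mathcal L_S$, where $\mathcal L_S$ is continuous and depends on the labels only through the indicators $\mathbb 1\{y_a=i\}$ with $i\in S$. Every loss has width at most $C-1$.

A sum over anchors, in which each term only separates the anchor's positives from the other examples, has width one. On balanced data, the risk in [1] with $M$ positives has size $M+1$ and width one. To see this, integrate out the negatives and multiply by $C^M\mathbb 1\{y_1=\dots=y_{M+1}\}$.

The risk depends only on the joint law of $(f(x),y)$. A loss is *non-trivial at the prior $\pi$* if some joint law with label marginal $\pi$ has smaller risk than every product law $P\otimes\pi$. It is *non-trivial* if this holds at some prior. The condition only excludes losses for which ignoring the label is always optimal, such as all losses of size one.

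**Label noise.** A row-stochastic matrix $Q$ changes label $i$ to $j$ with probability $Q_{ij}$, independently of the input. We assume throughout that $Q$ is invertible. Its restriction to $V$ is $A=I_VQ\in\mathcal M$, and $\det_VA=\det Q$. We distinguish three types.

- $Q$ is *equidistant* if all pairwise Euclidean distances between its rows are equal.
- $Q$ is *exceptional* if it is not equidistant, $C=4$, and $A$ permutes the three lines spanned by
$$h_1=(1,1,-1,-1),\quad h_2=(1,-1,1,-1),\quad h_3=(1,-1,-1,1).$$
- Every other invertible $Q$ is *generic*.

A quadratic form on $V$ is determined by its values at the vectors $e_i-e_j$. Hence $Q$ is equidistant exactly when $AA^\top$ is a multiple of $I_V$. For doubly stochastic $Q$, we have $QQ^\top=U+AA^\top$, so this is the hypothesis of [1].

### B. Contrastive Risks under Label Noise

Let $\widetilde{\mathcal R}$ be the risk with corrupted labels. A loss is *tolerant to $Q$* if, for every data distribution, each minimizer of $\widetilde{\mathcal R}$ over all encoders also minimizes $\mathcal R$.

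We restate this in terms of class posteriors. Extend the loss multilinearly to vector labels:

$$\ell(\boldsymbol z,v_1,\dots,v_n;P)=\sum_{\boldsymbol y}\mathcal L(\boldsymbol z,\boldsymbol y;P)\prod_{a=1}^n v_a(y_a).$$

A *coupling* is a compactly supported probability measure $\kappa$ on $\mathcal Z\times\mathcal A$. Define $R(\kappa)=\mathbb E\,\ell$, where the $(z_a,v_a)$ are i.i.d. from $\kappa$ and $P$ is its first marginal. If $B\mathbf 1=\mathbf 1$, write $\kappa B$ for the law of $(z,vB)$.

Let $W(\mu)$ be the minimum of $R$ over couplings with second marginal $\mu$, and call a coupling *optimal* if it attains this minimum. On measures supported in a fixed compact set, $R$ is weakly continuous, so the minimum exists.

On such a set, $W$ is also Lipschitz for the 1-Wasserstein distance. Indeed, we can transport $v$ while keeping $z$ fixed, and $\ell$ is uniformly Lipschitz in its vector arguments. In particular, weak limits of optimal couplings supported in a fixed compact set are optimal.

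Let $\Gamma$ be the semigroup generated by $Q$ and all permutation matrices.

**Lemma III.1.** *Suppose that $\mathcal L$ is tolerant to $Q$. If $\kappa$ is supported on $\mathcal Z\times\Sigma$ and $\kappa B$ is optimal for some $B\in\Gamma$, then $\kappa$ is optimal.*

*Proof.* Elements of $\Gamma$ map $\Sigma$ into itself, so by induction it suffices to treat the generators. Permutations preserve $R$, which leaves $B=Q$.

Identify $\mathcal X$ with $\Sigma\times[0,1]$. Draw $x=(v,\omega)$, where $v$ follows the second marginal $\mu$ of $\kappa$ and $\omega$ is independent and uniform. Then draw $y$ from $v$. The laws of $(f(x),v)$, as $f$ varies, are exactly the couplings with second marginal $\mu$. An encoder realizing $\kappa'$ has clean risk $R(\kappa')$ and noisy risk $R(\kappa'Q)$. An encoder realizing $\kappa$ therefore minimizes the noisy risk, and by tolerance it minimizes the clean risk. ∎

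### C. Important Lemmas

The first two lemmas show that one generic matrix, together with relabelings, imposes many constraints.

**Lemma III.2.** *Let $Q$ be generic and $B\in\Gamma$. Every polynomial on $\mathbb R^{C\times C}$ that vanishes on $B\Gamma$ also vanishes on $U+\mathcal M$.*

*Proof.* Let $H$ be the Zariski closure of $\Gamma$ in $\mathrm{GL}_C(\mathbb R)$. It is a semigroup. For $h\in H$, the chain of closed sets $H\supset hH\supset h^2H\supset\cdots$ stabilizes, so $hH=H$. Thus $H$ is a group, and it is also the closure of $B\Gamma$. As a real algebraic group, it is a Lie group with finitely many components [16].

Elements of $H$ fix $\mathbf 1$. Its Lie algebra therefore satisfies

$$\mathfrak h\subset\{X:X\mathbf 1=0\}=\mathcal M\oplus\{\mathbf 1u:u\in V\}.$$

Let $\mathfrak g=I_V\mathfrak h\subset\mathcal M$ be its restriction to $V$. We first prove that $\mathfrak g=\mathcal M$.

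Under conjugation by permutations, there is the standard decomposition [17, Ch. 4]

$$\mathcal M=\mathbb RI_V\oplus\mathfrak{so}(V)\oplus\mathfrak p_1\oplus\mathfrak p_2.$$

Here $\mathfrak p_1\oplus\mathfrak p_2$ is the space of traceless symmetric operators, $\dim\mathfrak p_1=C-1$, and $\dim\mathfrak p_2=C(C-3)/2$. The nonzero summands are irreducible and pairwise non-isomorphic. They correspond to the partitions $(C)$, $(C-2,1,1)$, $(C-1,1)$ and $(C-2,2)$. Consequently $\mathfrak g$ is a sum of some of them.

Since $Q$ is not a permutation matrix, Hadamard's inequality gives $0<|\det Q|<1$. So $|\det|$ takes infinitely many values on $H$ and is nonconstant on its identity component. It follows that the trace is nonzero on $\mathfrak g$, and hence $I_V\in\mathfrak g$.

Suppose that $\mathfrak g\subset\mathbb RI_V\oplus\mathfrak{so}(V)$. The group $\{|\det h|^{-1/r}h|_V:h\in H\}$ then has a finite-index subgroup of isometries. Its closure is compact and preserves an inner product on $V$. This inner product is permutation invariant, so it is a multiple of the standard one. Then $Q$ is equidistant, a contradiction. Therefore $\mathfrak g$ contains a nonzero $\mathfrak p_i$.

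If $\mathfrak{so}(V)\subset\mathfrak g$, then $\mathfrak g=\mathcal M$, because $\mathfrak{so}(V)$ acts irreducibly on the real traceless symmetric operators.

Otherwise all elements of $\mathfrak g$ are symmetric. Their commutators are skew-symmetric and lie in $\mathfrak g$, so they vanish. The elements are thus simultaneously diagonalizable, and $\dim\mathfrak g\le C-1$. The dimensions above leave only $C=4$ and $\mathfrak g=\mathbb RI_V\oplus\mathfrak p_2$. This is the space of operators diagonal in the basis $h_1,h_2,h_3$. Since $A$ normalizes it, $A$ permutes the three lines, which makes $Q$ exceptional. We conclude that $\mathfrak g=\mathcal M$.

Now take an element $I_V+\mathbf 1u\in\mathfrak h$ and average its conjugates by permutations. This gives $I_V\in\mathfrak h$. For each $X\in\mathcal M$ there is an element $Y=X+\mathbf 1u'\in\mathfrak h$, and $X=Y+[I_V,Y]\in\mathfrak h$. Exponentiating shows that $H$ contains a nonempty open subset of the affine space $U+\mathcal M$. The claim follows. ∎

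**Lemma III.3.** *Let $Q$ be generic, let $\Omega\subset\mathcal A$ be bounded, and let $n\ge1$. There are $B_0,\dots,B_L\in\Gamma$ such that:*

1. *$\overline\Omega B_0\subset\Sigma$, and $B_{j+1}\in B_j\Gamma$ for $j<L$;*
2. *every polynomial of degree at most $n$ that vanishes at all $B_j$ vanishes on $U+\mathcal M$.*

*Proof.* Since $\det Q\ne0$, some column permutation of $Q$ has positive diagonal. It also has a positive off-diagonal entry, which conjugation by permutations can move to any off-diagonal position. The product of all these conjugates is a strictly positive matrix in $\Gamma$. Its powers converge to $\mathbf 1\pi_0$ for a strictly positive probability vector $\pi_0$. A sufficiently high power serves as $B_0$.

Suppose that a polynomial of degree at most $n$ vanishes at $B_0,\dots,B_j$ but not on $U+\mathcal M$. By Lemma III.2, it is nonzero at some $B_{j+1}\in B_j\Gamma$. Adding this point lowers the dimension of the space of vanishing polynomials of degree at most $n$. The process therefore stops. ∎

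The next lemma produces the two thresholds. Let $\mathcal P_{n,w}$ be the space of polynomials $p$ on $\mathcal M$ such that $\deg p\le n$, $p(X\tau)=p(X)$ for every permutation matrix $\tau$, and $p$ is a sum of polynomials that each depend on at most $w$ columns of $X$.

**Lemma III.4.** *Suppose that $n<2r$ or $w<r$. If $p\in\mathcal P_{n,w}$ vanishes at every singular $X$, then $p=0$. Consequently, there are finitely many singular $X_j\in\mathcal M$ and numbers $c_j$ such that*

$$p(I_V)=\sum_jc_j\,p(X_j)\qquad\text{for all }p\in\mathcal P_{n,w}.\tag{1}$$

*Proof.* Use an orthonormal basis $b_1,\dots,b_r$ of $V$ and write $X=\sum_{j,k}x_{jk}b_j^\top b_k$. In these coordinates, $p$ vanishes on all products of a real $r\times(r-1)$ matrix and a real $(r-1)\times r$ matrix. This polynomial identity extends to complex matrices. The determinant is irreducible, so $p=q\det_V$ for a real polynomial $q$.

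Suppose that $n<2r$. Then $\deg q\le C-2$, and $q(X\tau)=\operatorname{sgn}(\tau)q(X)$. The polynomial $Y\mapsto q(I_VYI_V)$ on all $C\times C$ matrices changes sign when two columns are exchanged. Each of its monomials omits at least two columns and is fixed by their exchange. Every coefficient is therefore zero.

Suppose instead that $w<r$. The differential operator $\det(\partial)=\det(\partial/\partial x_{jk})$ does not depend on the orthonormal basis. Consider a summand of $p$ that uses only the columns in $S$, where $|S|<r$. Choose the basis so that $b_r$ vanishes on $S$. The summand contains none of the variables $x_{jr}$, so $\det(\partial)$ annihilates it. Hence $p(\partial)p=q(\partial)\det(\partial)p=0$. Writing $p=\sum_\beta p_\beta x^\beta$ and evaluating at zero gives $\sum_\beta\beta!\,p_\beta^2=0$.

In both cases $p=0$. Evaluations at singular points thus span the dual of $\mathcal P_{n,w}$, which gives (1). ∎

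### D. The Lower Bound

**Theorem III.5.** *Let $Q$ be generic. If a non-trivial contrastive loss of size $n$ and width at most $w$ is tolerant to $Q$, then*

$$n\ge2C-2\qquad\text{and}\qquad w\ge C-1.$$

*If $Q$ is doubly stochastic and the loss is non-trivial at the uniform prior, it suffices to assume tolerance on class-balanced data.*

We will find one coupling that is optimal after many different corruptions. Below either threshold, this forces the gradient of its risk to be a polynomial in the posterior. The polynomial is bounded on an arbitrarily large ball, so it is nearly constant, which contradicts non-triviality.

*Proof.* Suppose that $n<2r$ or $w<r$, and let the loss be non-trivial at $\pi$.

**Step 1: A distribution on which label information lowers the risk.** Let $\nu_t$ be the law of $\pi+t(e_y-\pi)$, where $y\sim\pi$. Non-triviality says that $W(\nu_1)<W(\nu_0)$. The function $t\mapsto W(\nu_t)$ is Lipschitz, so it has a negative derivative at some $t_0\in(0,1)$. Put

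$$\mu_0=\nu_{t_0},\qquad \delta=-t_0\,\frac{d}{dt}W(\nu_t)\Big|_{t=t_0}>0.$$

For a coupling $\kappa$, let $\kappa^{[s]}$ be the law of $(z,\pi+s(v-\pi))$, and define

$$\dot R(\kappa)=\frac d{ds}R(\kappa^{[s]})\Big|_{s=1}.$$

Like $R$, this functional is weakly continuous on a fixed compact set. If $\kappa$ is optimal with second marginal $\mu_0$, then $R(\kappa^{[s]})-W(\nu_{st_0})$ is nonnegative and vanishes at $s=1$. Every such $\kappa$ therefore satisfies

$$\dot R(\kappa)=-\delta.\tag{2}$$

**Step 2: A common minimizer.** Fix $T\ge3$, and let $\Omega$ be the open ball in $\mathcal A$ with center $\pi$ and radius $T$. Choose probability measures $\mu_\varepsilon$ on $\Omega$ that have smooth positive densities, have mean $\pi$, and converge weakly to $\mu_0$. For example, convolve $\mu_0$ with a small radial bump and mix in mass $\varepsilon$ of the uniform law on $\Omega$.

Take $B_0,\dots,B_L$ from Lemma III.3. Since $B_L$ is invertible, there is a coupling $\kappa_\varepsilon$ with second marginal $\mu_\varepsilon$ such that $\kappa_\varepsilon B_L$ is optimal. Although $\Omega$ extends outside the simplex, each $\kappa_\varepsilon B_j$ is supported on $\mathcal Z\times\Sigma$. Lemma III.1 shows that all the $\kappa_\varepsilon B_j$ are optimal.

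Pass to a subsequence along which $\kappa_\varepsilon\to\kappa_0$. Then $\kappa_0B_0$ is optimal. The second marginal of $\kappa_0$ is $\mu_0$, so Lemma III.1 applies again and $\kappa_0$ is optimal. By (2), we can fix $\kappa=\kappa_\varepsilon$ such that

$$\dot R(\kappa)\le-\delta/2,\qquad \mathbb E\|v\|_1\le2,\qquad \mathbb E\|v-\pi\|_2^2\le3.\tag{3}$$

Let $P$ be its first marginal and $\rho$ the density of its second marginal.

**Step 3: First-order conditions.** For $B\in\mathbb R^{C\times C}$, define $\phi_B(z)\in V$ by

$$\langle\phi_B(z),u\rangle=\sum_{a=1}^n\mathbb E\,\ell\big(\boldsymbol z^{a\to z},v_1B,\dots,v_{a-1}B,uB,v_{a+1}B,\dots,v_nB;P\big),\qquad u\in V.$$

The pairs $(z_b,v_b)$ are i.i.d. from $\kappa$, and $\boldsymbol z^{a\to z}$ has its $a$-th entry replaced by $z$. Fix a regular conditional law of $z$ given $v$, and put $g_B(v)=\mathbb E[\phi_B(z)\mid v]$. This is a polynomial of degree at most $n$ in $B$, whose coefficients are bounded measurable functions of $v$.

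For $u,u'\in V$ and $\chi\in C_c^\infty(\Omega)$, the field

$$\xi=(\partial_{u'}\chi)u-(\partial_u\chi)u'$$

has zero divergence. The flow of $\xi/\rho$ therefore preserves $\rho\,dv$. Moving $v$ along this flow, with $z$ fixed, preserves both marginals of $\kappa$. Differentiating the risk of the optimal coupling $\kappa B_j$ along the flow gives

$$\int_\Omega\langle g_B(v),\xi(v)\rangle\,dv=0\qquad\text{for }B=B_0,\dots,B_L.$$

The left side is a polynomial of degree at most $n$ in $B$. By Lemma III.3, it vanishes for all $B\in U+\mathcal M$. For these $B$, we obtain

$$\partial_{u'}\langle g_B,u\rangle=\partial_u\langle g_B,u'\rangle$$

in the sense of distributions on $\Omega$. If $uB=0$, then $\langle g_B,u\rangle=0$ by definition. Hence

$$\partial_ug_{U+X}=0\qquad\text{whenever }X\in\mathcal M,\ u\in V,\ uX=0.\tag{4}$$

**Step 4: The gradient is a polynomial.** Let $X\in\mathcal M$ be singular, and choose a unit vector $u\in V$ with $uX=0$. For $u'\in V$ orthogonal to $u$, put $X_t=X-t\,u^\top u'X$. Then $X_t\in\mathcal M$ and $(u+tu')X_t=0$.

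Write $g_{U+X_t}=\sum_{k=0}^nt^kg^{(k)}$ and set $g^{(n+1)}=0$. Applying (4) to $X_t$ and comparing powers of $t$ gives

$$\partial_ug^{(0)}=0,\qquad \partial_{u'}g^{(k)}=-\partial_ug^{(k+1)}\quad(0\le k\le n).$$

Thus $\partial_{u'}^{\,n+1}g^{(0)}=0$. Extending $u$ to an orthonormal basis, we see that all derivatives of $g^{(0)}$ of order greater than $nr$ vanish. So $g_{U+X}=g^{(0)}$ agrees almost everywhere on $\Omega$ with a polynomial in $v$ of degree at most $nr$.

For fixed $v$, each coordinate of $X\mapsto g_{U+X}(v)$ belongs to $\mathcal P_{n,w}$. Permutation invariance follows from $(U+X)\tau=U+X\tau$. For the width condition, note that the multilinear extension of $\mathcal L_S$ sees only the coordinates in $S$ and the coordinate sum of each vector argument. Multiplication by $U+X$ preserves these sums.

Equation (1) now gives $g_I=\sum_jc_jg_{U+X_j}$. Therefore $g_I$ also agrees almost everywhere with a polynomial $g$ of degree at most $nr$.

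**Step 5: Contradiction.** By (3) and the definition of $\phi_I$,

$$\sup_\Omega\|g\|_2\le n2^{n-1}\sqrt C\,\|\mathcal L\|_\infty.$$

Rescale $\Omega$ to the unit ball and use the equivalence of norms on polynomials of degree at most $nr$. This shows that $g$ is $(c/T)$-Lipschitz on $\Omega$, where $c$ depends only on $n$, $C$ and $\|\mathcal L\|_\infty$. Since $\mathbb Ev=\pi$,

$$\frac\delta2\le|\dot R(\kappa)|=\big|\mathbb E\langle g(v),v-\pi\rangle\big|=\big|\mathbb E\langle g(v)-g(\pi),v-\pi\rangle\big|\le\frac{3c}{T}.$$

The number $\delta$ was fixed before $T$, so this fails for large $T$.

Finally, tolerance was applied only to data with priors $\pi B$, $B\in\Gamma$. If $\pi$ is uniform and $Q$ is doubly stochastic, all these priors are uniform. ∎

**Remark.** The theorem does not assume that the additional risk is constant, or that the noisy risk is an affine function of the clean risk. It therefore limits every possible replacement for the robust condition of [1] within this class of losses.

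## IV. Matching Noise-Tolerant Losses

### A. One Pair and C−1 Pairs

Let $\varphi$ be a Hilbert space feature map for the strictly positive definite kernel $e^{z^\top z'}$ on $\mathcal Z$. Put $\varphi_P=\varphi-\mathbb E_P\varphi$ and $k_P(z,z')=\langle\varphi_P(z),\varphi_P(z')\rangle$. Define

$$\mathcal L_{\rm pair}=-\mathbb 1\{y_1=y_2\}\,k_P(z_1,z_2),$$

$$\mathcal L_{\det}=-\sum_{i_1<\dots<i_r}\ \prod_{a=1}^r\mathbb 1\{y_a=y_{r+a}=i_a\}\ \det\big[k_P(z_a,z_{r+b})\big]_{a,b\le r}.$$

The first loss has size $2$ and width $1$. Its risk is minus the Hilbert–Schmidt independence criterion [18]. On balanced data, it is a positive multiple of the RINCE risk at the weight chosen in [1].

The second has size $2C-2$ and width $C-1$. It takes one positive pair from each of $C-1$ classes, and is a centered version of the determinant constructions in [8]–[10].

**Theorem IV.1.** *Both losses are non-trivial at every strictly positive prior. The loss $\mathcal L_{\rm pair}$ is tolerant to every equidistant $Q$, and $\mathcal L_{\det}$ is tolerant to every invertible $Q$. In particular, both bounds in Theorem III.5 are attained simultaneously.*

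*Proof.* Let $m_i=\mathbb E[\varphi_{P_f}(f(x))\mathbb 1\{y=i\}]$ and $G_{ij}=\langle m_i,m_j\rangle$. Since $\sum_im_i=0$, the positive semidefinite matrix $G$ belongs to $\mathcal M$. Noise replaces $m_j$ by $\sum_im_iQ_{ij}$, and so replaces $G$ by

$$\widetilde G=Q^\top GQ=A^\top GA.\tag{5}$$

The risk of $\mathcal L_{\rm pair}$ is $-\operatorname{tr}G$. If $AA^\top=\theta^2I_V$, then (5) gives $\widetilde{\mathcal R}=\theta^2\mathcal R$, with $\theta^2>0$.

For $\mathcal L_{\det}$, expand the determinant and use independence of the $2r$ examples. The risk is minus the sum of the principal $r\times r$ minors of $G$, which is $-\det_VG$. By (5), $\widetilde{\mathcal R}=(\det Q)^2\mathcal R$.

Both risks vanish on product laws. If the classes have positive probabilities and are mapped to $C$ distinct points, their feature vectors are linearly independent. Then $G$ has rank $r$, and both risks are negative. ∎

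### B. The Four-Class Exception

For exceptional $Q$, write $h_jA=\lambda_jh_{\tau(j)}$, where $\tau$ permutes $\{1,2,3\}$.

**Theorem IV.2.** *Every exceptional $Q$ admits a non-trivial tolerant loss of size $6$ and width at most $2$. If $\lambda_1\lambda_2\lambda_3>0$, it admits one of size $3$ and width $1$.*

*Proof.* Let $\psi(z)$ be the first coordinate of $z$. The loss

$$-\mathbb 1\{y_1=y_2=y_3\}\prod_{a=1}^3\big(\psi(z_a)-\mathbb E_P\psi\big)$$

has risk $-\sum_iu_i^3$, where $u_i=\operatorname{Cov}(\psi(f(x)),\mathbb 1\{y=i\})$. We have $u\in V$. Writing $u=\sum_jt_jh_j$ gives $\sum_iu_i^3=24t_1t_2t_3$.

Noise sends $u$ to $uA$, so it multiplies the risk by $\lambda_1\lambda_2\lambda_3\ne0$. The loss is tolerant when this factor is positive. For either sign, minus the product of two copies on disjoint examples has risk $-(\sum_iu_i^3)^2$. That loss is tolerant and has size $6$ and width at most $2$.

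Both risks vanish on product laws. On balanced data, both are negative when $\psi=1$ on one class and $\psi=-1$ on the other three. ∎

**Remark.** Group an even number of classes into pairs, and swap labels within each pair with probability $\gamma\in(0,1/2)$. With four classes, an anchor and two positives suffice for tolerance. With six classes, no number of positives for one anchor suffices, and the least possible size is ten.

## V. Approximate Tolerance below the Threshold

A larger loss might still be more robust without being exactly tolerant. We now rule this out for normal noise matrices, in the worst case over encoder classes.

Let $\Delta\mathcal R(f)$ be the risk when labels are drawn from the prior independently of inputs. This is the additional risk of [1]. For $\alpha\in(0,1]$, call a loss *$\alpha$-tolerant to $Q$* if, on every balanced distribution and for all encoders $f,f'$,

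$$\widetilde{\mathcal R}(f)<\widetilde{\mathcal R}(f')\quad\Longrightarrow\quad\mathcal R(f)\le\mathcal R(f')+(1-\alpha)\,|\Delta\mathcal R(f')-\mathcal R(f')|.\tag{6}$$

Thus the encoder preferred under noise retains a fraction $\alpha$ of its competitor's advantage over random labels. Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme singular values of $A$ on $V$.

**Theorem V.1.** *Let $Q$ be generic and normal, meaning $QQ^\top=Q^\top Q$. Let $\mathcal L$ be non-trivial at the uniform prior, with size less than $2C-2$ or width less than $C-1$. If $\mathcal L$ is $\alpha$-tolerant to $Q$, then*

$$\alpha\le(\sigma_{\min}/\sigma_{\max})^2.$$

*This holds even if (6) is required only when the clean label is a function of the input. The loss $\mathcal L_{\rm pair}$ attains the bound.*

*Proof.* By (5), $\sigma_{\min}^2\operatorname{tr}G\le\operatorname{tr}\widetilde G\le\sigma_{\max}^2\operatorname{tr}G$. This proves the assertion about $\mathcal L_{\rm pair}$. For the converse, note that a normal stochastic matrix is doubly stochastic, so $A=Q-U$ is normal.

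**Step 1: Reduction to a homogeneous polynomial.** Some balanced joint law has a different risk from the product of its marginals. By continuity, we may take its embedding marginal to have $N<\infty$ atoms, all of positive mass. Write that product law as an $N\times C$ matrix $J_0$.

Let $\mathcal D$ be the space of $N\times C$ matrices with zero row and column sums. For every sufficiently small $D\in\mathcal D$, the matrix $J_0+D$ is a joint law. All these laws are realized by encoders on the single distribution $x=(y,\omega)$, where $y$ and $\omega\in[0,1]$ are independent and uniform. Noise replaces $D$ by $DA$.

The risk at $J_0$ minus the risk at $J_0+D$ is a nonzero polynomial in $D$ that vanishes at zero. Let $F$ be its lowest nonzero homogeneous part, of degree $m\ge1$. The row sums of $J_0+DX$ do not depend on $X$. Hence $X\mapsto F(DX)$ belongs to $\mathcal P_{n,w}$ for each $D$, where $n$ and $w$ are the size and width of $\mathcal L$.

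Apply (6) to $\varepsilon D$ and $\varepsilon D'$, divide by $\varepsilon^m$, and let $\varepsilon\downarrow0$. For all $D,D'\in\mathcal D$, we get

$$F(DA)>F(D'A)\quad\Longrightarrow\quad F(D)\ge F(D')-(1-\alpha)|F(D')|.\tag{7}$$

**Step 2: Noise changes $F$ by a bounded factor.** If $F(DA)>0$, apply (7) to the pair $(sD,DA)$ with $s$ large. This gives $F(D)>0$. If $F(DA)<0$, the pair $(DA,sD)$ similarly gives $F(D)<0$.

The ratio $\eta(D)=F(D)/F(DA)$ is therefore positive wherever it is defined. It is also scale invariant. Suppose that $F(DA)$ and $F(D'A)$ have the same nonzero sign. Rescale $D$ so that the first value decreases to the second. Then (7) gives $\eta(D)\ge\alpha\eta(D')$ in the positive case, and

$$\eta(D)\le(2-\alpha)\eta(D')\le\eta(D')/\alpha$$

in the negative case. On each sign region, we thus have $\sup\eta/\inf\eta\le1/\alpha$. These regions are together dense. By continuity, $F(D)$ and $F(DA)$ have the same sign everywhere, and their absolute values are within a constant factor.

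**Step 3: Extension to all linear maps.** Let $\mathcal F$ be the finite-dimensional space of degree-$m$ forms $p$ on $\mathcal D$ such that $|p|\le c|F|$ for some $c$. The least such $c$ is a norm on $\mathcal F$.

By Step 2 and permutation invariance, the form $D\mapsto F(DBI_V)$ lies in $\mathcal F$ for every $B\in\Gamma$. Membership in a linear subspace is a polynomial condition on $B$, so Lemma III.2 extends it to $B\in U+\mathcal M$. Continuity and homogeneity give a constant $c_1$ such that

$$|F(DX)|\le c_1\|X\|^m|F(D)|\qquad(D\in\mathcal D,\ X\in\mathcal M),\tag{8}$$

where $\|X\|$ is the operator norm.

It follows that invertible operators on $V$ preserve the zero set of $F$. They also preserve its sign. Indeed, $\mathrm{GL}(V)$ has two components, which contain the identity and a transposition respectively, and both of these preserve $F$.

**Step 4: Extracting the singular values.** Write the polar decomposition as $A=\Lambda O$. The factors commute because $A$ is normal. Choose an orthonormal eigenbasis $b_1,\dots,b_r$ of $\Lambda$, and put $\operatorname{diag}(s)=\sum_js_jb_j^\top b_j$.

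By Lemma III.4, $F$ is nonzero at some matrix of rank less than $r$. After multiplying by an isometry of $V$, we obtain $D$ with $F(D)\ne0$ and $Db_r^\top=0$. By Step 3, the polynomial

$$\Psi(s)=\operatorname{sgn}(F(D))\,F(D\operatorname{diag}(s))$$

is nonnegative. It is nonconstant and does not involve $s_r$. A nonconstant nonnegative polynomial cannot be affine in every variable. So $\Psi$ contains a monomial $s^\beta$ with $\beta_r=0$ and $\beta_j\ge2$ for some $j$.

Let $a$ and $b$ be the infimum and supremum of $1/\eta$ on the sign region containing $D$. Then $b/a\le1/\alpha$. Let $\sigma=(\sigma_1,\dots,\sigma_r)$ be any ordering of the singular values. There is an isometry $\Pi$ with $\operatorname{diag}(\sigma)=\Pi\Lambda\Pi^{-1}$, and so

$$\operatorname{diag}(\sigma)^k=\Pi A^kO^{-k}\Pi^{-1}\qquad(k\in\mathbb Z).$$

Use (8) for the isometry $O^{-k}\Pi^{-1}$, and the bounds $a,b$ for each factor $A^{\pm1}$. Uniformly over $s\in[1,2]^r$, this gives

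$$\Psi(s_1\sigma_1^k,\dots,s_r\sigma_r^k)\le\begin{cases}c_2b^k,&k\ge0,\\ c_2a^k,&k\le0.\end{cases}$$

Each coefficient of a polynomial of degree $m$ is bounded by a fixed multiple of its supremum norm on $[1,2]^r$. Taking the coefficient of $s^\beta$ and letting $k\to\pm\infty$, we obtain $a\le\sigma^\beta\le b$.

Finally, compare two orderings that differ only by exchanging $\sigma_{\max}$ and $\sigma_{\min}$ between positions $j$ and $r$. This yields

$$\frac1\alpha\ge\frac ba\ge\Big(\frac{\sigma_{\max}}{\sigma_{\min}}\Big)^{\beta_j}\ge\Big(\frac{\sigma_{\max}}{\sigma_{\min}}\Big)^2.\qquad∎$$

## VI. Consequences for Benchmark Noise

Consider the asymmetric noise models used in [1], at any rate $\gamma\in(0,1/2)$.

**CIFAR-10.** There are three one-way flips and one two-way flip, on disjoint pairs of classes. The determinant is $(1-\gamma)^3(1-2\gamma)\ne0$. The cat and dog rows are at distance $\sqrt2(1-2\gamma)$, while the frog and ship rows are at distance $\sqrt2$. The matrix is therefore generic. The least size of a non-trivial tolerant loss is $18$, and the least width is $9$.

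**CIFAR-100.** The matrix has twenty blocks of the form $(1-\gamma)I+\gamma\tau$, where $\tau$ is a five-cycle. It is normal, with eigenvalues $1-\gamma+\gamma\zeta$ for the fifth roots of unity $\zeta$. On $V$,

$$\sigma_{\max}=1,\qquad\sigma_{\min}^2=1-\frac{5+\sqrt5}{2}\,\gamma(1-\gamma).$$

The matrix is generic, so the least size is $198$ and the least width is $99$. Theorems IV.1 and V.1 give the following optimal values of $\alpha$ among losses that are non-trivial at the uniform prior.

| Class of losses | $\gamma=0.2$ | $\gamma=0.4$ |
|---|---|---|
| Size 2 | 0.421 | 0.132 |
| Size at most 197, any width | 0.421 | 0.132 |
| Width at most 98, any size | 0.421 | 0.132 |
| Size 198 and width 99 | 1 | 1 |

In particular, no non-trivial loss of width one tolerates either matrix, whatever its similarity function, temperature or batch size. These statements concern the noise matrices and worst-case data. They do not predict accuracy on the CIFAR images.

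## VII. Conclusion

The row condition of Cui et al. marks a real boundary. When it holds, one positive pair gives noise tolerance. When it fails for an invertible matrix, $2C-2$ labeled examples and width $C-1$ are necessary and sufficient, apart from an explicit four-class family. For generic normal matrices, no loss below either threshold improves on the worst-case guarantee of a single pair.

The results concern population risks of continuous losses of finite size. The proof of Theorem III.5 uses overlapping classes with unrestricted encoders, while that of Theorem V.1 uses deterministic labels and compares two encoders. We have not treated singular noise matrices, the optimal ratio for non-normal matrices, or the least size throughout the exceptional family.
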